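# A Short Convergence Proof for Compressed SGD with Adaptive Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subramaniam, Magesh and Veeravalli proved that stochastic gradient descent (SGD) with $top_k$ compression, memory feedback and a scaled Armijo step-size search converges at the rate $O(1/T)$ on smooth convex objectives that satisfy an interpolation condition. We give a short proof based on two observations. First, a coordinate of the iterate does not move while its updates wait in memory. Second, once its $d$ entries are sorted, the memory is a queue in which nothing stays for more than $\lceil d/k\rceil$ steps. Given these facts, the usual proof for uncompressed SGD applies. The argument needs no perturbed iterates, contraction inequality, Lyapunov function for the memory, or auxiliary parameters. It also gives a better constant and a wider range of scaling factors.

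## I. Introduction

We study the finite-sum problem

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
$$

when only $k$ of the $d$ coordinates of each SGD update can be transmitted. A standard approach is to send the $k$ largest coordinates and keep the rest in a memory that is added to the next update [2]–[4]. Subramaniam, Magesh and Veeravalli [1] combined this scheme with a scaled form of the stochastic Armijo search [5], [6], and called the result CSGD-ASSS. Their main theorem [1, Theorem 1] is an $O(1/T)$ bound for convex objectives, valid for every Armijo parameter $\sigma\in(0,1)$.

The only earlier proof of this theorem that we know is the one in [1], which follows the usual analysis of memory feedback [4], [8], [9]. It passes to a perturbed iterate [7] and controls the memory by the contraction inequality $\|v-top_k(v)\|^2\le(1-k/d)\|v\|^2$. Two cross terms are split by Young's inequality, the resulting recursions are combined in a Lyapunov function, and the two Young parameters are chosen by solving a constrained optimization problem. Berg Thomsen, Taylor and Dieuleveut [10], [11] have since found optimal Lyapunov functions for contractive compressors, with exact gradients, constant step-sizes and strongly convex objectives. A good choice of Lyapunov function shortens the tuning, but one must still balance the memory error against the descent. We show that for $top_k$ this balancing is unnecessary.

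Some related ideas have appeared before. Stich and Karimireddy [9] treat compression and delay in one framework, and their rates show that compression acts like a delay of order $d/k$. Shi et al. [12] use sorted magnitudes to improve the one-step contraction inequality under a distributional assumption. The orthogonality of the sent and retained parts is a standard property of $top_k$ (see, e.g., [13]). Our final step is the uncompressed argument of [6], in the scaled form of [1, Theorem 15]. To our knowledge, the description of the sorted memory as a queue, and the resulting reduction to that argument, are new.

### Our Contributions

1. We prove [1, Theorem 1] from a telescoping identity and one application of Cauchy–Schwarz to the sorted memory. The whole proof is in Sections V and VI-A of the Appendix.
2. The proof improves the constant for every choice of parameters allowed in [1]. When $k$ divides $d$, it widens the range of scaling factors by the factor $4-2k/d$.
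3. As a supplement, we derive the strongly convex and non-convex rates from the same queue.

## II. Preliminaries and Notation

### A. Notation

Each $f_i$ has an $L_i$-Lipschitz gradient, and $L_{\max}=\max_iL_i$. The indices $i_0,i_1,\dots$ are independent and uniform on $[n]$. The initial point $x_0$ is fixed; a random initial point is handled by conditioning on it. Sums over $t$ run from $0$ to $T-1$, and $\bar x_T=\frac1T\sum_t x_t$.

### B. Armijo Step-Size Search

Fix $\sigma,\rho\in(0,1)$. At time $t$, the search tries $\rho\alpha_{\max},\rho^2\alpha_{\max},\dots$ and returns the first value $\alpha_t$ for which

$$
f_{i_t}\big(x_t-\alpha_t\nabla f_{i_t}(x_t)\big)\le f_{i_t}(x_t)-\sigma\alpha_t\|\nabla f_{i_t}(x_t)\|^2. \tag{1}
$$

The starting value $\alpha_{\max}$ may depend on the past. Put

$$
\tilde\alpha=\frac{2(1-\sigma)}{L_{\max}},\qquad \alpha_{\min}=\rho\tilde\alpha .
$$

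In Theorems 1 and 2, every search is assumed to start from $\alpha_{\max}\ge\tilde\alpha$.

**Remark 1.** This convention is implicit in [1], whose Lemma 9 asserts that $\alpha_t\ge\alpha_{\min}$. It cannot be dropped: if $\alpha_{\max}\to0$ with $T$ fixed, the iterates tend to $x_0$, while the claimed bound does not depend on $\alpha_{\max}$. Under the warm start $\alpha_{\max}=\omega\alpha_{t-1}$ of [1], it persists from the first search onward if $\omega\rho\ge1$. For any other starting rule, Theorem 1 holds with $\alpha_{\min}$ replaced by any positive deterministic lower bound on the $\alpha_t$.

### C. Top$_k$ Compression Operator

For $1\le k\le d$, the operator $top_k$ keeps $k$ entries of largest magnitude and sets the others to zero. Ties are broken arbitrarily. We write

$$
\gamma=k/d,\qquad \tau=\lceil d/k\rceil ,
$$

and let $v^\downarrow$ be the vector of absolute values of the entries of $v$, in non-increasing order.

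### D. Definitions

**Definition 1 (Interpolation).** There is a point $x^*$ with $\nabla f_i(x^*)=0$ for all $i$.

If the $f_i$ are convex, then $x^*$ minimizes each of them, so $e_t\triangleq f_{i_t}(x_t)-f_{i_t}(x^*)\ge0$.

**Definition 2 (Strong growth).** There is a constant $\nu$ with $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\nu\|\nabla f(x)\|^2$ for all $x$.

## III. Compressed SGD with Adaptive Step-Size

### A. The CSGD-ASSS Algorithm

The algorithm of [1] has a scaling factor $a>0$ and starts with memory $m_0=0$. At time $t$, it samples $i_t$, finds $\alpha_t$ by the search above, and sets

$$
\begin{aligned}
u_t&=a\alpha_t\nabla f_{i_t}(x_t), & v_t&=m_t+u_t, & g_t&=top_k(v_t),\\
x_{t+1}&=x_t-g_t, & m_{t+1}&=v_t-g_t .
\end{aligned} \tag{2}
$$

Thus $u_t$ is the update that is computed, and $g_t$ is the update that is sent.

### B. The Memory as a Queue

For an example, take $d=3$, $k=1$ and $u_t=(1,1,1)$ for all $t$. The sorted vectors $v_t^\downarrow$ are

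$$
(1,1,1),\quad(2,2,1),\quad(3,2,1),\quad(3,2,1),\ \dots
$$

At each step the front entry leaves, the others advance, a zero joins at the back, and every entry then receives an increment.

For general updates, coordinates overtake one another, and a small coordinate may wait forever. We therefore follow places in the sorted list rather than coordinates. These always advance by $k$ per step, and sorting can only reduce the norm of the increments.

### C. Convergence Analysis

#### 1) Main Results

**Theorem 1 (CSGD-ASSS convex).** *Let the $f_i$ be convex and satisfy the interpolation condition. For every $\sigma\in(0,1)$, $0<a<2\sigma/\tau$ and $T\ge1$,*

$$
E[f(\bar x_T)]-f(x^*)\le\frac{\|x_0-x^*\|^2}{\delta T},\qquad
\delta=\alpha_{\min}\Big(2a-\frac{\tau a^2}{\sigma}\Big). \tag{3}
$$

This contains [1, Theorem 1]. That theorem takes $\zeta=\sigma\gamma/(2-\gamma)$ and $\epsilon,p,r>0$ with

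$$
p+(1-\gamma)(1+r)<1,\qquad 0<a\le\zeta-\epsilon<\frac{2\sigma}{K},\qquad K\triangleq1+\frac1p+(1-\gamma)\Big(1+\frac1r\Big), \tag{4}
$$

and asserts (3) with $K$ in place of $\tau$. The first constraint forces $p<\gamma$, so $K>1+d/k>\tau$. Hence every $a$ allowed in [1] is allowed here, and our $\delta$ is larger.

The next two theorems correspond to the companion results of [1]. Neither is used in the proof of Theorem 1.

**Theorem 2 (CSGD-ASSS strongly convex).** *Let each $f_i$ be $\mu_i$-strongly convex, with $\mu_i\ge0$ and $\bar\mu=\frac1n\sum_i\mu_i>0$. Assume interpolation and (4). Put $\kappa=a\alpha_{\min}\bar\mu$ and*

$$
\beta=\begin{cases}1-\kappa/2,&\gamma<1/2,\\ \max\{1-\kappa/2,\ \kappa+p\},&\gamma\ge1/2,\end{cases}
$$

*lowering the $\mu_i$ if necessary so that $\beta<1$. Then $E\|x_T-x^*\|^2\le2\beta^T\|x_0-x^*\|^2$.*

The rate proved in [1] is $\max\{1-\kappa/2,\beta_1\}$, where $\beta_1=a\alpha_{\max}\max_i\mu_i+p+(1-\gamma)(1+r)\ge\kappa+p$. It is therefore at least $\beta$. (The factor $\rho$ in $\kappa$ appears in the proof in [1], although it is omitted from the statement there.)

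**Theorem 3 (CSGD-ASSS non-convex).** *Assume strong growth, and suppose that $a\alpha_t\in[\eta_-,\eta_+]$ for constants $0<\eta_-\le\eta_+$. Then*

$$
\delta'\sum_tE\|\nabla f(x_t)\|^2\le f(x_0)-E[f(x_T-m_T)],\qquad
\delta'=\frac{\eta_++\eta_-}{2}-\sqrt\nu\,\frac{\eta_+-\eta_-}{2}-\nu\tau L_{\max}\eta_+^2 .
$$

If $\alpha_{\max}\le\tilde\alpha$ is fixed, the first trial is always accepted, by Lemma 4 below. We may then take $\eta_\pm=a\rho\alpha_{\max}<2a/L_{\max}$, so $\delta'>0$ for $a\le1/(2\nu\tau)$. This supplies thresholds of the kind whose existence is asserted in [1, Theorem 3].

## IV. Conclusion

The convex convergence theorem for CSGD-ASSS follows from the uncompressed proof, because $top_k$ with memory preserves the sum of its linear terms and multiplies the sum of its quadratic terms by at most $\lceil d/k\rceil$. The simplification relies on the structure of $top_k$ at a single node, which is the setting of that theorem. For general contractive compressors or several workers, the identity for the linear terms can fail, and our argument does not replace the analyses of those settings in [1], [9]–[11].

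---

# Appendix

## V. Mathematical Preliminaries

We use two classical facts. The first is that sorting does not increase distances:

$$
\|v^\downarrow-m^\downarrow\|\le\|v-m\|. \tag{5}
$$

Indeed, sorting preserves norms, and $\langle v,m\rangle\le\sum_j|v_j||m_j|\le\langle v^\downarrow,m^\downarrow\rangle$. The last step is the rearrangement inequality [14, Theorem 368]: putting an oppositely ordered pair in the same order never decreases the sum.

The second is the usual bound for backtracking [5], [6].

**Lemma 4.** *Every step-size in $(0,\tilde\alpha]$ passes the test (1). If $\alpha_{\max}\ge\tilde\alpha$, then $\alpha_t\ge\alpha_{\min}$.*

*Proof.* By smoothness, a gradient step of size $\alpha$ decreases $f_{i_t}$ by at least $\alpha(1-\alpha L_{\max}/2)\|\nabla f_{i_t}(x_t)\|^2$. This gives the first claim. For the second, $\alpha_t/\rho$ is either $\alpha_{\max}$ or a rejected trial, so it is at least $\tilde\alpha$. ∎

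## VI. Proofs for the CSGD-ASSS Algorithm

### A. Proof of Theorem 1

The theorem concerns only $x_0,\dots,x_{T-1}$, which do not depend on $g_{T-1}$. In this subsection we may therefore let the last step send everything, so that $g_{T-1}=v_{T-1}$ and $m_T=0$. The next two lemmas hold for arbitrary vectors $u_t$.

**Lemma 5.** $\ \sum_t\langle g_t,x_t-x^*\rangle=\sum_t\langle u_t,x_t-x^*\rangle.$

*Proof.* The vectors $m_{t+1}$ and $g_t=x_t-x_{t+1}$ have disjoint supports, so $\langle m_{t+1},x_t\rangle=\langle m_{t+1},x_{t+1}\rangle$. Since $u_t-g_t=m_{t+1}-m_t$,

$$
\langle u_t-g_t,x_t-x^*\rangle=\langle m_{t+1},x_{t+1}-x^*\rangle-\langle m_t,x_t-x^*\rangle. \tag{6}
$$

Sum over $t$ and use $m_0=m_T=0$. ∎

**Lemma 6.** $\ \sum_t\|g_t\|^2\le\tau\sum_t\|u_t\|^2.$

*Proof.* Let $w_t=v_t^\downarrow-m_t^\downarrow$, so that $\|w_t\|\le\|u_t\|$ by (5). Regard $m_t^\downarrow$ as a queue of $d$ cells. Step $t$ adds $w_t$ to the cells, giving $v_t^\downarrow$. The first $k$ cells then leave, carrying the magnitudes of the entries sent in $g_t$. The others advance $k$ places and $k$ empty cells join at the back, giving $m_{t+1}^\downarrow$. At the last step, all cells leave.

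Every cell starts at zero and receives at most $\lceil d/k\rceil=\tau$ increments. By Cauchy–Schwarz, its squared content on leaving is at most $\tau$ times the sum of its squared increments. Each entry of each $w_t$ goes to exactly one cell, so summing over the cells gives $\sum_t\|g_t\|^2\le\tau\sum_t\|w_t\|^2$. ∎

*Proof of Theorem 1.* Since $x^*$ minimizes $f_{i_t}$, the test (1) gives $\sigma\alpha_t\|\nabla f_{i_t}(x_t)\|^2\le e_t$. This and convexity give, respectively,

$$
\|u_t\|^2\le\frac{a^2}{\sigma}\alpha_te_t,\qquad \langle u_t,x_t-x^*\rangle\ge a\alpha_te_t . \tag{7}
$$

Expand the square at each step $x_{t+1}=x_t-g_t$, and apply Lemmas 5 and 6, followed by (7):

$$
\begin{aligned}
0\le\|x_T-x^*\|^2&=\|x_0-x^*\|^2-2\sum_t\langle g_t,x_t-x^*\rangle+\sum_t\|g_t\|^2\\
&\le\|x_0-x^*\|^2-\Big(2a-\frac{\tau a^2}{\sigma}\Big)\sum_t\alpha_te_t .
\end{aligned}
$$

As $\alpha_t\ge\alpha_{\min}$ and $e_t\ge0$, we have $\delta\sum_te_t\le\|x_0-x^*\|^2$ on every sample path. The index $i_t$ is independent of $x_t$, so $E[e_t]=E[f(x_t)]-f(x^*)$. Taking expectations and applying Jensen's inequality proves (3). ∎

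**Remark 2.** The constant in Lemma 6 is optimal when $k$ divides $d$. If $u_t=(1,\dots,1)$ for all $t$, then each compressed step with $t\ge\tau-1$ sends $k$ entries equal to $\tau$, so $\|g_t\|^2=k\tau^2=\tau\|u_t\|^2$.

**Remark 3.** The proof is unchanged if $f_{i_t}$ is the average over a uniformly sampled batch. That average is convex, $L_{\max}$-smooth, minimized at $x^*$, and has mean $f$.

### B. Proof of Theorem 2

From here on, every step is compressed as in (2). We use the cells of Lemma 6. If $W$ is the sum of a cell's squared increments before time $T$, then its squared content after $j$ of these increments is at most $jW$.

*Proof.* Put $A=2\sigma/a$ and $\theta=1-\beta\in(0,\kappa/2]$. We first check that

$$
\max\{\tau,2\tau-2\}+\theta\binom{\tau}{2}\le A\beta^{\tau-1}. \tag{8}
$$

If $\tau\le2$, then $\beta\ge\kappa+p$ gives $p\le1-3\theta$. By (4), $A>1+1/p$, so $A\beta\ge(1-\theta)+\frac{1-\theta}{1-3\theta}\ge2+\theta$, which suffices.

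If $\tau\ge3$, then $a<\zeta$ gives $A>4/\gamma-2>3(\tau-1)$. Also $\bar\mu\le L_{\max}$ gives $\theta\le a(1-\sigma)=2\sigma(1-\sigma)/A\le1/(2A)$. By Bernoulli's inequality, the right side of (8) is at least $A-\frac12(\tau-1)\ge\frac52(\tau-1)$. The left side is at most $\frac52(\tau-1)$, since $\theta\tau\le1$.

Now translate so that $x^*=0$, and put $\Psi_t=\|x_t\|^2-2\langle m_t,x_t\rangle$. Completing squares gives

$$
\tfrac12\|x_t\|^2-2\|m_t\|^2\le\Psi_t\le2\|x_t\|^2+\|m_t\|^2. \tag{9}
$$

By (6), $\Psi_{t+1}=\Psi_t-2\langle u_t,x_t\rangle+\|g_t\|^2$. Strong convexity and (7) give

$$
2\langle u_t,x_t\rangle\ge 2a\alpha_te_t+a\alpha_t\mu_{i_t}\|x_t\|^2\ge A\|u_t\|^2+a\alpha_{\min}\mu_{i_t}\|x_t\|^2 .
$$

Take expectations, and use $\kappa\ge2\theta$, $\|u_t\|\ge\|w_t\|$ and the upper bound in (9):

$$
E\Psi_{t+1}\le\beta E\Psi_t+E\big[\|g_t\|^2+\theta\|m_t\|^2-A\|w_t\|^2\big].
$$

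Iterating and using the lower bound in (9), we obtain

$$
\tfrac12E\|x_T\|^2\le\beta^T\|x_0\|^2+E\Big[2\|m_T\|^2+\sum_t\beta^{T-1-t}\big(\|g_t\|^2+\theta\|m_t\|^2-A\|w_t\|^2\big)\Big].
$$

Consider one cell's contribution to the bracket. Let $b$ be the weight $\beta^{T-1-t}$ at the last time $t<T$ at which the cell is present. All of its weights lie in $[b\beta^{\tau-1},b]$.

- Its increments contribute at most $-Ab\beta^{\tau-1}W$.
- Its share of the terms $\theta\|m_t\|^2$ is at most $b\theta\binom\tau2W$.
- If it leaves before time $T$, its share of the terms $\|g_t\|^2$ is at most $b\tau W$. Otherwise $b=1$ and it has received at most $\tau-1$ increments, so its share of $2\|m_T\|^2$ is at most $b(2\tau-2)W$.

By (8), the total is non-positive for every cell, which proves the theorem. ∎

### C. Proof of Theorem 3

*Proof.* The statement involves the perturbed iterate $\hat x_t=x_t-m_t$, which satisfies $\hat x_{t+1}=\hat x_t-u_t$. As in [8], smoothness gives

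$$
f(\hat x_{t+1})\le f(\hat x_t)-\langle\nabla f(x_t),u_t\rangle+L_{\max}\big(\|m_t\|\|u_t\|+\tfrac12\|u_t\|^2\big).
$$

Summing over the cells yields $\sum_t\|m_t\|^2\le\binom\tau2\sum_t\|w_t\|^2\le(\tau-1)^2\sum_t\|u_t\|^2$. Hence, by Cauchy–Schwarz,

$$
\sum_t\big(\langle\nabla f(x_t),u_t\rangle-\tau L_{\max}\|u_t\|^2\big)\le f(x_0)-f(\hat x_T). \tag{10}
$$

Let $E_t$ denote expectation given the past. Strong growth gives $E_t\|u_t\|^2\le\nu\eta_+^2\|\nabla f(x_t)\|^2$ and $E_t\|\nabla f_{i_t}(x_t)\|\le\sqrt\nu\,\|\nabla f(x_t)\|$. Since $a\alpha_t$ is within $\frac12(\eta_+-\eta_-)$ of $\frac12(\eta_++\eta_-)$,

$$
E_t\langle\nabla f(x_t),u_t\rangle\ge\Big(\frac{\eta_++\eta_-}{2}-\sqrt\nu\,\frac{\eta_+-\eta_-}{2}\Big)\|\nabla f(x_t)\|^2 .
$$

Taking expectations in (10) completes the proof. ∎
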